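# The Slowest Sustainable Decay of the Posterior Variance of Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The posterior variance of a Gaussian process can be bounded by counting the training samples near the test point. Suppose that i.i.d. scalar inputs fall within distance $\rho$ of this point with probability at least of order $\rho$. For the squared exponential kernel, counting gives the rate $N^{-2/3}$, whereas uniform inputs achieve $N^{-1+o(1)}$. We ask whether any fixed input distribution of this kind learns as slowly as the bound suggests. Some do at infinitely many sample sizes, but none does at all large ones: the slowest rate that can be sustained is $N^{-8/9}$. We determine this exponent for every dimension $d$, kernel smoothness $\nu$ and order of local mass. It equals the classical nonparametric exponent exactly when $\nu\le 3$ for $d=1$, and $\nu\le d/(d-1)$ for $d\ge2$. Finally, for the scalar squared exponential kernel, we characterize all pairs of exponents between which the decay can oscillate.

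## 1 Introduction

Gaussian process (GP) regression [1] reports a posterior variance with every prediction, and the error bounds of safe learning and control are built on it. In these applications, training inputs can seldom be spread evenly. Often one knows only that they come close to the point of interest with a certain frequency. Lederer, Umlauft and Hirche [2] showed that this suffices for convergence, by bounding the posterior variance through the number of samples in a ball around the test point.

For smooth kernels, their bound decays more slowly than the variance under uniform sampling. However, the bound covers every distribution with at least as much mass near the test point, including those obtained by moving each uniform sample closer. This raises a question: **can a single distribution with enough local mass keep a smooth GP at the slow rate forever? If not, what is the slowest rate it can sustain?**

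We answer this question with an explicit exponent. We prove a variance bound that holds, for every admissible distribution, at some sample size in each late window $[N_1,N_1^A]$. For smoothness $\nu>1$ it improves on [2] by a power of $N$, without further assumptions on the distribution. We then construct distributions showing that the exponent is exact. In particular, moving uniform scalar samples closer to the test point can permanently slow the squared exponential kernel from $N^{-1+o(1)}$ to $N^{-8/9}$, but no further.

Section 2 describes the setting and earlier work. Section 3 states the results, and Section 4 evaluates the exponents for common kernels.

## 2 Related Work

### 2.1 Gaussian Process Regression

Consider a centered GP on $\mathbb R^d$ with kernel $k(x,x')=\int e^{\mathrm i\omega^T(x-x')}S(\omega)\,d\omega$, where $S\ge0$ is even. We say that $k$ has *smoothness* $\nu$ in the following two cases.

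- $0<\nu<\infty$: the function $S(\omega)(1+\|\omega\|)^{2\nu+d}$ lies between two positive constants. This includes the Matérn kernels.
- $\nu=\infty$: all moments of $S$ are finite, and $S$ is bounded away from zero near the origin. This includes the squared exponential and rational quadratic kernels.

All kernels below are of one of these types. The reproducing kernel Hilbert space $\mathcal H$ consists of the real functions $f(y)=\int e^{\mathrm i\omega^Ty}\hat f(\omega)\,d\omega$ with $\|f\|_k^2=\int|\hat f|^2/S<\infty$.

The inputs $x^{(1)},x^{(2)},\dots$ are i.i.d. with distribution $P$, and the noise variance $\sigma^2>0$ is fixed. By stationarity we take the test point to be $0$. Its posterior variance is
$$\sigma_N^2=k(0,0)-\mathbf k_N^T(\mathbf K_N+\sigma^2\mathbf I_N)^{-1}\mathbf k_N,$$
where $\mathbf K_N=(k(x^{(i)},x^{(j)}))_{i,j\le N}$ and $\mathbf k_N=(k(0,x^{(i)}))_{i\le N}$. We write $B_\rho$ for the closed ball of radius $\rho$ around $0$, and $\|f\|_P^2=\int f^2dP$.

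### 2.2 Posterior Variance Bounds from Sample Counts

If $N_\rho$ samples lie in $B_\rho$, then [2, Corollary 3.1] gives, for isotropic decreasing kernels,
$$\sigma_N^2\le k(0)-\frac{k^2(\rho)}{k(0)+\sigma^2/N_\rho}.\tag{1}$$
To obtain a rate, fix $\alpha>0$ and let $\mathcal P_\alpha$ be the class of distributions that satisfy, for some $c_0>0$,
$$P(B_\rho)\ge c_0\rho^\alpha\qquad\text{for all }0<\rho\le1.\tag{2}$$
The uniform and vanishing densities studied in [2] have $\alpha=1$ and $\alpha=2$, respectively. Define
$$\Gamma(b)=\frac{2b}{2b+\alpha},\qquad\Gamma(\infty)=1.$$
Optimizing $\rho$ in (1) yields the exponent $\Gamma(\min\{\nu,1\})$. The classical exponent for regular designs is $\Gamma(\nu)$.

### 2.3 Literature Review

Bounds that retain only nearby samples appear in [3, 4] and are developed further in [2, 5]. They do not benefit from smoothness beyond $\nu=1$. Faster rates are known under regularity assumptions on the inputs. Pauwels, Bach and Vert [6] find the asymptotics of the population counterpart of $\sigma_N^2$ for Sobolev kernels, at points where the density is continuous and positive. Noise-free bounds use the local fill distance [7], which (2) does not control. Karvonen and Oates [8] discuss the very fast noise-free decay for the squared exponential kernel.

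In nonparametric regression, the exponent $\Gamma(\nu)$ goes back to Stone [9] for positive densities. Gaïffas [10] obtains it for regularly varying densities in one dimension. Schmidt-Hieber and Zamolodtchikov [11] express local rates through ball masses, for Lipschitz functions and locally doubling designs. To our knowledge, the slowest rate that a fixed distribution can sustain under (2) alone has not been studied.

Our proofs borrow ideas from other areas. The constant $4$ below is the optimal deterministic ratio in online bidding [12], and the optimality of geometric sequences in such problems is a principle of Gal [13]. Estimating determinants by Taylor expansion follows Bombieri and Pila [14]. Our choice of minors adapts the shortest-path argument familiar from matroid intersection.

## 3 Decay of the Posterior Variance

Since the variance need not follow a power law, we describe it by two numbers $\underline b(P)\le\overline b(P)$ in $[0,\infty]$:
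$$\Gamma(\underline b)=\liminf_{N\to\infty}\frac{-\log\sigma_N^2}{\log N},\qquad\Gamma(\overline b)=\limsup_{N\to\infty}\frac{-\log\sigma_N^2}{\log N}.$$
By Lemma A.1, both limits are almost surely constant and are unchanged if $\sigma_N^2$ is replaced by its expectation. We say that $P$ *sustains* the rate $N^{-\gamma}$ if $\sigma_N^2\ge N^{-\gamma-o(1)}$, that is, if $\Gamma(\overline b)\le\gamma$.

Section 3.1 bounds $\overline b$ from below, and Section 3.2 shows that the bound is attained. Section 3.3 relates $\underline b$ to $\overline b$. All proofs are in the appendix.

### 3.1 Posterior Variance Bound at Recurring Sample Sizes

Let $D_n=\binom{n+d}{d}$ be the number of monomials of degree at most $n$, and define
$$G_\nu(q)=\int_0^\nu q^{D_{\lfloor t\rfloor}-1}\,dt,\qquad\kappa(d,\nu)=\min_{0<q\le1}\frac{G_\nu(q)}{q}.\tag{3}$$

**Theorem 3.1.** *Consider a GP with a kernel of smoothness $\nu\in(0,\infty]$, and let $0<b<\kappa(d,\nu)$. There are constants $A,N_0$, depending only on $k,\sigma,\alpha,c_0,b$, with the following property. For every $P$ satisfying (2) and every $N_1\ge N_0$, some integer $N\in[N_1,N_1^A]$ satisfies*
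$$E[\sigma_N^2]\le N^{-\Gamma(b)}.$$
*In particular, $\overline b(P)\ge\kappa(d,\nu)$ for every $P\in\mathcal P_\alpha$.*

Formula (3) has the following interpretation. The variance stays large as long as some function of moderate norm equals $1$ at the test point and is nearly invisible to the data. Place scalar atoms at distances $e^{-L_1}>e^{-L_2}>\cdots$. The polynomial that equals $1$ at $0$ and vanishes on the first $j$ atoms has coefficients of logarithmic size $L_1+\dots+L_j$. By (2), it is needed once a mass of order $e^{-\alpha L_{j-1}}$ becomes visible.

The resulting ratio $(L_1+\dots+L_j)/L_{j-1}$ is that of online bidding, where doubling is optimal and gives $4$. In higher dimensions, one additional degree removes several atoms, which explains the numbers $D_n$. Theorem 3.1 shows that neither approximate zeros nor points in special position allow anything slower.

**Corollary 3.1.** *The equality $\kappa(d,\nu)=\nu$ holds if and only if $\nu\le3$ for $d=1$, and if and only if $\nu\le d/(d-1)$ for $d\ge2$. Moreover, $\kappa(1,\infty)=4$, and for all $\nu>1$,*
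$$1<\kappa(d,\nu)\le\frac{(d+1)^{1+1/d}}{d}.$$

Thus the rate from (1) is never sustained when $\nu>1$, although $\kappa$ tends to $1$ as the dimension grows.

### 3.2 Probability Distributions with Slowest Convergence

The next theorem identifies the worst case for both exponents.

**Theorem 3.2.** *Consider a GP with a kernel of smoothness $\nu\in(0,\infty]$. For every $\alpha>0$,*
$$\min_{P\in\mathcal P_\alpha}\overline b(P)=\kappa(d,\nu),\qquad\min_{P\in\mathcal P_\alpha}\underline b(P)=\min\{\nu,1\}.$$
*Both minima are attained with $c_0=1$. For $\nu<\infty$, they are attained by distributions with a Lebesgue density.*

Hence the slowest sustainable rate is exactly $N^{-\Gamma(\kappa(d,\nu))}$. The exponent of [2] is the best one that can be guaranteed at every large sample size.

In dimension at least two, slow learning persists even if the distances to the test point have a prescribed regular distribution.

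**Corollary 3.2.** *Let $d\ge2$. There are distributions $P_1,P_2$ with $P_i(B_\rho)=\rho^\alpha$ for all $\rho\le1$ such that $\overline b(P_1)\le\kappa(d-1,\nu)$ and $\underline b(P_2)=\min\{\nu,1\}$.*

For $\alpha=d$, the sample counts of these distributions have the same joint law, over all radii, as under uniform sampling from the unit ball. Therefore, even under uniform sampling, no bound valid for all designs and based only on these counts can give a better exponent than (1) at all large $N$.

### 3.3 Application to the Squared Exponential Kernel

For scalar inputs and the squared exponential kernel, the possible behaviors can be listed completely.

**Theorem 3.3.** *Consider a GP on $\mathbb R$ with squared exponential kernel. A pair $\underline b\le\overline b$ arises from some $P\in\mathcal P_\alpha$ if and only if either $\underline b\ge1$ and $\overline b=\infty$, or*
$$1<\underline b<\infty\qquad\text{and}\qquad\overline b\ge\frac{\underline b^2}{\underline b-1}.\tag{4}$$

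In particular, if $\sigma_N^2=N^{-\gamma+o(1)}$ for some $\gamma$, then $\gamma=1$, so every slower decay must oscillate. Furthermore, a distribution that attains the rate from (1) along one subsequence attains $N^{-1+o(1)}$ along another. Inequality (4) resembles Jarník's relation between ordinary and uniform Diophantine exponents [15].

## 4 Numerical Evaluation

The table evaluates (3) for $\alpha=d$, the local mass of a uniform distribution. Each exponent $\gamma$ stands for the rate $N^{-\gamma}$.

| $d$ | $\nu$ | $\kappa(d,\nu)$ | Bound (1) | Slowest sustainable | Classical |
|---|---|---|---|---|---|
| 1 | 5/2 | 2.5 | 0.667 | 0.833 | 0.833 |
| 1 | 7/2 | 3.365 | 0.667 | 0.871 | 0.875 |
| 1 | ∞ | 4 | 0.667 | 0.889 | 1 |
| 2 | 5/2 | 2.241 | 0.500 | 0.691 | 0.714 |
| 2 | ∞ | 2.402 | 0.500 | 0.706 | 1 |
| 3 | 5/2 | 1.943 | 0.400 | 0.564 | 0.625 |
| 3 | ∞ | 1.978 | 0.400 | 0.569 | 1 |

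Already for $d=2$, infinite smoothness gains little over $\nu=5/2$ in the worst case. For $d=\alpha=1$ and the squared exponential kernel, our extremal distribution has $(\underline b,\overline b)=(2,4)$. Its variance oscillates between the rates $N^{-4/5}$ and $N^{-8/9}$.

## 5 Conclusion

We have determined the slowest decay of the posterior variance that a fixed input distribution can sustain under a local mass condition. It is faster than the counting bound whenever $\nu>1$, and slower than the classical rate beyond an explicit smoothness threshold. The results concern i.i.d. inputs and do not resolve factors $N^{o(1)}$. Under the exact mass constraint of Corollary 3.2, the infimum of $\overline b$ lies between $\kappa(d,\nu)$ and $\kappa(d-1,\nu)$, and we leave its value open.

## References

[1] C. E. Rasmussen and C. K. I. Williams, *Gaussian Processes for Machine Learning*. MIT Press, 2006.

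[2] A. Lederer, J. Umlauft, and S. Hirche, "Posterior variance analysis of Gaussian processes with application to average learning curves," arXiv:1906.01404, 2019.

[3] C. K. I. Williams and F. Vivarelli, "Upper and lower bounds on the learning curve for Gaussian processes," *Machine Learning*, vol. 40, 2000.

[4] S. Shekhar and T. Javidi, "Gaussian process bandits with adaptive discretization," *Electron. J. Statist.*, vol. 12, 2018.

[5] A. Lederer, J. Umlauft, and S. Hirche, "Uniform error and posterior variance bounds for Gaussian process regression with application to safe control," arXiv:2101.05328, 2021.

[6] E. Pauwels, F. Bach, and J.-P. Vert, "Relating leverage scores and density using regularized Christoffel functions," in *NeurIPS*, 2018.

[7] M. Kanagawa, P. Hennig, D. Sejdinovic, and B. K. Sriperumbudur, "Gaussian processes and kernel methods: A review on connections and equivalences," arXiv:1807.02582, 2018.

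[8] T. Karvonen and C. J. Oates, "Why not to use the Gaussian kernel," arXiv:2608.26974, 2026.

[9] C. J. Stone, "Optimal rates of convergence for nonparametric estimators," *Ann. Statist.*, vol. 8, 1980.

[10] S. Gaïffas, "Convergence rates for pointwise curve estimation with a degenerate design," arXiv:math/0410354, 2004.

[11] J. Schmidt-Hieber and P. Zamolodtchikov, "Local convergence rates of the nonparametric least squares estimator with applications to transfer learning," arXiv:2204.05003, 2022.

[12] M. Chrobak, C. Kenyon, J. Noga, and N. E. Young, "Incremental medians via online bidding," *Algorithmica*, vol. 50, 2008.

[13] S. Gal, *Search Games*. Academic Press, 1980.

[14] E. Bombieri and J. Pila, "The number of integral points on arcs and ovals," *Duke Math. J.*, vol. 59, 1989.

[15] V. Jarník, "Contribution à la théorie des approximations diophantiennes linéaires et homogènes," *Czechoslovak Math. J.*, vol. 4, 1954.

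[16] J. Mourtada and L. Rosasco, "An elementary analysis of ridge regression with random design," *C. R. Math.*, vol. 360, 2022.

[17] I. Steinwart, D. Hush, and C. Scovel, "An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

## A Posterior Variance Bound at Recurring Sample Sizes

Constants $C$ may change from line to line. Call $f\in\mathcal H$ *admissible at level $L$* if $f(0)=1$ and $\|f\|_P^2\le e^{-\alpha L}$. For such $f$, every set of mass at least $4e^{-\alpha L}$ contains a point where $|f|\le1/2$. Define
$$\Phi(L)=\inf\{\log\|f\|_k: f\text{ admissible at level }L\},\qquad\frac1{v(N)}=\min_{f(0)=1}\big(\|f\|_k^2+N\|f\|_P^2\big),$$
with $\inf\emptyset=\infty$. The function $\Phi$ is non-decreasing and bounded below. For $b>0$ and $N=e^{(2b+\alpha)L}$ we have $e^{2bL}=Ne^{-\alpha L}=N^{\Gamma(b)}$. Hence
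$$\Phi(L)\ge bL\ \Rightarrow\ v(N)\le N^{-\Gamma(b)},\qquad\Phi(L)<bL\ \Rightarrow\ v(N)\ge\tfrac12N^{-\Gamma(b)}.\tag{5}$$
The first lemma removes the randomness. Comparisons of this type are standard; see, e.g., [16].

**Lemma A.1.** *With $C$ depending only on $k(0,0)$ and $\sigma$, we have $v(N)/C\le E[\sigma_N^2]\le Cv(N)$. Almost surely, $\log\sigma_N^2=\log v(N)+O(\log\log N)$. Consequently,*
$$\underline b=\liminf_{L\to\infty}\Phi(L)/L,\qquad\overline b=\limsup_{L\to\infty}\Phi(L)/L.$$

*Proof.* Write $k_y=k(y,\cdot)$. Completing the square and applying the Woodbury identity give, respectively,
$$\sigma_N^2=\min_{w}\Big(\Big\|k_0-\sum_iw_ik_{x^{(i)}}\Big\|_k^2+\sigma^2\|w\|^2\Big),\qquad\frac1{\sigma_N^2}=\min_{f(0)=1}\Big(\|f\|_k^2+\sigma^{-2}\sum_if(x^{(i)})^2\Big).$$
The second formula yields $E[1/\sigma_N^2]\le C/v(N)$, and Jensen's inequality gives the lower bound.

Let $g$ represent evaluation at $0$ for the inner product $\langle f,f'\rangle_k+N\int ff'dP$. Then $g+N\int g(y)k_y\,dP(y)=k_0$ and $\|g\|_k^2+N\|g\|_P^2=v(N)$. Choose $w_i=g(x^{(i)})$ in the first formula. By independence,
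$$E[\sigma_N^2]\le\|g\|_k^2+N(k(0,0)+\sigma^2)\|g\|_P^2\le Cv(N).$$

Markov's inequality and the Borel–Cantelli lemma now show that, almost surely, $j^{-2}\le\sigma_{2^j}^2/v(2^j)\le j^2$ for large $j$. Monotonicity and $v(2N)\ge v(N)/2$ extend the logarithmic estimate to all $N$. The last assertion follows from (5) and $1/(CN)\le v(N)\le C$. ∎

List the monomials by increasing degree, with degrees $0=n_0<n_1\le n_2\le\cdots$. For finite $s>0$, put $s_i=\min\{n_i,s\}$ and $g_i=s_{i+1}-s_i$. The degree increases after index $i$ exactly when $i=D_n-1$ for some $n$. Therefore
$$G_s(q)=\sum_{i=0}^Jg_iq^i\qquad\text{for some finite }J.$$

**Lemma A.2.** *Let $0<s<\nu$, $f_1,\dots,f_m\in\mathcal H$, and $\|y_j\|\le\rho_j$, where $0<\rho_1\le\dots\le\rho_m\le1$. Then*
$$\big|\det\big(f_i(0)-f_i(y_j)\big)_{i,j}\big|\le C(k,s,m)\prod_i\|f_i\|_k\prod_j\rho_j^{s_j}.$$

*Proof.* Normalize $\|f_i\|_k=1$. We have $|e^{\mathrm it}-\sum_{n<s}(\mathrm it)^n/n!|\le2|t|^s$ and $\int(1+\|\omega\|)^{2s}S<\infty$. By Cauchy–Schwarz, column $j$ can therefore be written as
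$$\sum_{1\le|\beta|<s}y_j^\beta a_\beta+\rho_j^sa'_j,$$
where all vectors $a_\beta,a'_j$ are bounded by a constant and the $a_\beta$ do not depend on $j$.

Expand the determinant multilinearly. A nonzero term uses each $a_\beta$ at most once, so its $j$-th smallest exponent is at least $s_j$. The product of powers of the radii is largest when smaller radii receive smaller exponents. ∎

The next lemma supplies a lower bound for such determinants. It needs no control of the entries above the diagonal.

**Lemma A.3.** *Let $M\in\mathbb R^{m\times m}$ satisfy $1/2\le|M_{ij}|\le2$ for $j\le i$, and put $\eta=1/(2^{m+2}m!)$. There are integers $0=t_0<\dots<t_r=m$ such that every principal minor with consecutive indices of*
$$W=(M_{t_{l-1}+1,\,t_{l'}})_{l,l'=1}^r$$
*has modulus at least $\eta^m/2$.*

*Proof.* Call a step from $u$ to $u'>u$ *allowed* if $|M_{u+1,u'}|\ge\frac12\eta^{u'-u-1}$. Steps of length one are allowed. Let $t_0,\dots,t_r$ be a path of allowed steps from $0$ to $m$ with $r$ minimal, and set $\tau_l=\frac12\eta^{t_l-t_{l-1}-1}$. Then $|W_{ll}|\ge\tau_l$, and $|W_{ll'}|\le2$ for $l'<l$. For $l'>l$, minimality forbids the step from $t_{l-1}$ to $t_{l'}$, so
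$$|W_{ll'}|<\tfrac12\eta^{t_{l'}-t_{l-1}-1}=(2\eta)^{l'-l}\prod_{i=l}^{l'}\tau_i.$$

Let $\pi$ be a non-identity permutation of an index interval. Each index moved by $\pi$ lies in some interval $[l,\pi(l)]$ with $\pi(l)>l$, as one sees by following its cycle from the smallest element. Since $\tau_i\le1$ and $2\eta\le1$, it follows that
$$\prod_l|W_{l\pi(l)}|\le2^m\cdot2\eta\prod_l|W_{ll}|.$$
All such terms together amount to at most half of the diagonal term. Finally, $\prod_l|W_{ll}|\ge\prod_l\tau_l\ge\eta^m$. ∎

We also need a finite version of Gal's principle.

**Lemma A.4.** *Let $0<U_1\le\dots\le U_r$ with $U_j\le QU_{j-1}$, where $Q>1$. Let $j_1\ge J+2$ and $0<b_2<\kappa=\kappa(d,s)$. If*
$$\sum_{i=0}^Jg_iU_{j-i}\le b_2U_{j-1}\qquad\text{for }j_1\le j\le r,$$
*then $r\le j_1+J^2\log Q/\log(\kappa/b_2)$.*

*Proof.* Assume $r\ge j_1$. Let $q$ minimize $G_s(q)/q$, and put $\pi_i=g_iq^i/G_s(q)$ and $\mu=\sum_ii\pi_i$. The first-order condition gives $\mu=1$ if $q<1$, and $\mu\le1$ if $q=1$. In both cases $q^\mu=q$. The weighted AM–GM inequality yields
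$$b_2U_{j-1}\ge G_s(q)\sum_i\pi_iq^{-i}U_{j-i}\ge\kappa\prod_iU_{j-i}^{\pi_i}.$$
In terms of $u_j=\log(U_j/U_{j-1})\in[0,\log Q]$, this reads
$$\log(\kappa/b_2)\le\sum_i\pi_i\sum_{l=0}^{i-1}u_{j-l}-u_j.$$
Sum over $j_1\le j\le r$ and put $u=\sum_ju_j$. Since $\sum_ju_{j-l}\le u+l\log Q$, the right side sums to at most $(\mu-1)u+J^2\log Q\le J^2\log Q$. ∎

*Proof of Theorem 3.1.* As $s\uparrow\nu$, the continuous functions $G_s(q)/q\ge\min\{s,1\}/q$ increase to $G_\nu(q)/q$. By compactness their minima converge. We can thus fix $s<\nu$ and $b<b_1<b_2<\kappa(d,s)$.

Let $m$ be an integer to be chosen below. Let $\lambda$ be sufficiently large in terms of $m$ and the fixed parameters, and put $\lambda_i=(b_1/b)^i\lambda$. We claim that
$$\Phi(\lambda_i)\ge b\lambda_i\qquad\text{for some }1\le i\le m.\tag{6}$$
Suppose not. Then there are functions $f_i$, admissible at level $\lambda_i$, with $\log\|f_i\|_k\le b\lambda_i=b_1\lambda_{i-1}$.

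By (2), the ball of radius $(4m/c_0)^{1/\alpha}e^{-\lambda_j}$ has mass at least $4me^{-\alpha\lambda_j}\ge4\sum_{i\ge j}\|f_i\|_P^2$. It therefore contains a point $y_j$ with $\sum_{i\ge j}f_i(y_j)^2\le1/4$. Consequently, Lemma A.3 applies to $M_{ij}=1-f_i(y_j)$.

Put $T_l=\lambda_{t_l}$. Row $l$ of $W$ comes from a function of norm at most $e^{b_1T_{l-1}}$, and column $l$ from a point of norm at most $Ce^{-T_l}$. Compare Lemmas A.2 and A.3 for the minor with indices $i+1,\dots,j$. Taking logarithms and absorbing the constants into $\lambda$, we obtain
$$\sum_{l=i+1}^js_{j+1-l}T_l\le b_1\sum_{l=i}^{j-1}T_l+\lambda,\qquad0\le i<j\le r.\tag{7}$$

The choice $i=j-1$ gives $T_j\le Q_0T_{j-1}$ with $Q_0=(b_1+1)/s_1>1$. Hence $U_j=T_1+\dots+T_j$ satisfies $U_j\le(1+Q_0)U_{j-1}$ for $j\ge2$. The choice $i=0$, together with $U_{j-1}\ge(j-1)\lambda$, gives for $j\ge J+2$
$$\sum_{i=0}^Jg_iU_{j-i}\le\Big(b_1+\frac{b_1+1}{j-1}\Big)U_{j-1}.$$
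The bracket is at most $b_2$ from some fixed index $j_1$ on. Lemma A.4 bounds $r$ by a number $r_0$ that is independent of $m$ and $\lambda$. Thus $(b_1/b)^m=T_r/T_0\le Q_0^{r_0}$, which is false if $m$ was chosen large enough. This proves (6).

Take $\lambda=\log N_1/(2b+\alpha)$ and $A=(b_1/b)^m$. By (5), (6) and Lemma A.1, some real $N\in[N_1,N_1^A]$ satisfies $E[\sigma^2_{\lceil N\rceil}]\le CN^{-\Gamma(b)}$. Applying this with a slightly larger $b$, and enlarging $A$, absorbs the constant and the rounding. All constants depend on $P$ only through $c_0$. ∎

*Proof of Corollary 3.1.* For finite $\nu$, the function $G_\nu(q)/q$ is convex in $\log q$ and equals $\nu$ at $q=1$. Its minimum is attained there if and only if $\int_0^\nu(D_{\lfloor t\rfloor}-2)\,dt\le0$. The integrand takes the successive values $-1,0,1,\dots$ for $d=1$, and $-1,d-1,\dots$ in general. This gives the thresholds.

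For $\nu>1$ we have $G_\nu(q)/q>1$ for all $q$. Moreover, $D_n-1\ge nd$ implies $G_\nu(q)\le1/(1-q^d)$, with equality for $d=1$ and $\nu=\infty$. The function $1/(q(1-q^d))$ is minimal at $q^d=1/(d+1)$, where it takes the stated value. ∎

## B Probability Distributions with Slowest Convergence

Fix $1\le d'\le d$, and let $y'$ denote the first $d'$ coordinates of $y$. In this appendix, $D_n$, $n_i$, $g_i$ and $G_s$ refer to dimension $d'$. Let $L_j=\theta^j$ with $\theta>1$, or $L_j=j!$. With $p_1,\dots,p_{d'}$ the first primes, put
$$h_0=1,\qquad h_j=e^{-L_j},\qquad z_j=h_j\,(p_1^{-j},\dots,p_{d'}^{-j})\quad(j\ge1).$$
The norms $\|z_j\|$ decrease, and $2^{-j}h_j\le\|z_j\|<h_j$.

**Lemma B.1.** *Let $s=\nu$ if $\nu<\infty$, and let $s$ be any positive integer otherwise. Put $n=\lceil s\rceil-1$. For all large $j$ there is $f_j\in\mathcal H$ with $f_j(0)=1$, with $f_j(y)=0$ whenever $y'\in\{z_1,\dots,z_j\}$, with $|f_j(y)|\le2$ whenever $\|y'\|\le h_{j+1}$, and with*
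$$\log\|f_j\|_k\le\sum_ig_iL_{j-i}+\mathbf 1_{\{\nu=\infty\}}\sum_{l\le j+1-D_n}L_l+O(j^2).\tag{8}$$

*Proof.* We first treat the innermost atoms. Write $D=D_n$, $w_i=z_{j+1-i}$ and $\rho_i=h_{j+1-i}$ for $1\le i\le D$. The numbers $\rho_i$ and $\rho_i/\rho_{i+1}$ tend to zero faster than any exponential in $j$.

For $1\le|\beta|\le n$, let $\phi_\beta(y')=(y')^\beta$ if $\nu<\infty$. If $\nu=\infty$, let $\phi_\beta(y')=\prod_a(\sin(\epsilon y_a)/\epsilon)^{\beta_a}$, with a constant $\epsilon$ chosen below. In both cases,
$$|\phi_\beta(y')|\le\|y'\|^{|\beta|},\qquad\phi_\beta(z_l)=h_l^{|\beta|}\big(\xi_\beta^l+O(h_l)\big),$$
where the numbers $\xi_\beta=\prod_ap_a^{-\beta_a}$ are distinct.

Consider the square matrix $V=(\phi_\beta(w_i))_{1\le i<D}$, with columns ordered by degree, and put $\Pi=\prod_{1\le i<D}\rho_i^{n_i}$. In the Leibniz expansion of $\det V$, the permutations that assign degree $n_i$ to every row $i$ sum to the product of the diagonal block determinants. After the powers of $\rho_i$ are factored out, each block is a matrix $(\xi_\beta^l)$ with consecutive $l\le j$, up to errors $O(\rho_D)$. By Vandermonde's formula, these permutations contribute at least $e^{-O(j)}\Pi$ in modulus.

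Any other permutation assigns degrees $n_i'$ for which the partial sums $\Delta_i=\sum_{l\le i}(n'_l-n_l)$ are nonnegative integers, not all zero. Its contribution is at most $\Pi\prod_i(\rho_i/\rho_{i+1})^{\Delta_i}$, which is negligible. Hence $|\det V|\ge e^{-O(j)}\Pi$.

Solve $Va=(1,\dots,1)^T$ and put $p=1-\sum_\beta a_\beta\phi_\beta$, with $p=1$ if $n=0$. Then $p$ vanishes at $w_1,\dots,w_{D-1}$. Replacing column $\beta$ by a column of ones lowers the sorted column degrees by one exactly at the positions $D_0,\dots,D_{|\beta|-1}$. Cramer's rule thus gives
$$|a_\beta|\le e^{O(j)}\prod_{l<|\beta|}\rho_{D_l}^{-1}\le e^{O(j)}h_j^{-|\beta|}.\tag{9}$$
In particular, $p=1+o(1)$ uniformly on $\|y'\|\le h_{j+1}$. It remains to remove the outer atoms $z_l$ with $l\le j+1-D$.

*Finite smoothness.* Let $\chi$ be smooth and supported in $B_{1/2}$, with $0\le\chi\le1=\chi(0)$. Put $R=\|w_D\|$ and $f_j(y)=p(y')\chi(y/R)$. Scaling in the Fourier domain gives $\|y^\beta\chi(y/R)\|_k\le CR^{|\beta|-\nu}$. By (9) and $\rho_{D_l}\le\rho_D$,
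$$\|f_j\|_k\le e^{O(j)}\rho_D^{\,n-\nu}\prod_{l<n}\rho_{D_l}^{-1},$$
which is (8).

*Infinite smoothness.* Choose $\tau\in(0,1]$ such that $S$ is bounded away from zero on $B_{3\tau}$, and set $\epsilon=\tau/(n+1)$. Let $\psi(0)=1$, with $\hat\psi\ge0$ smooth, even and supported in $B_\tau$, so that $|\psi|\le1$. Put
$$f_j(y)=p(y')\,\tilde p(y)\,\psi(y),\qquad\tilde p(y)=\prod_{l\le j+1-D}\Big(1-\frac{\sin(\tau y_1/j)}{\sin(\tau2^{-l}h_l/j)}\Big).$$
The $l$-th factor vanishes when $y'=z_l$ and is bounded by $Cj2^l/h_l$. Also, $\tilde p=1+o(1)$ uniformly on $|y_1|\le h_{j+1}$. Each of $p,\tilde p,\psi$ has spectrum in $B_\tau$. Therefore $\|f_j\|_k\le C\|f_j\|_{L^2}\le C\sup|p|\sup|\tilde p|$, and (8) follows from (9). ∎

*Proof of Theorem 3.2.* The lower bound for $\overline b$ is Theorem 3.1. By (2), a function admissible at a large level $L$ satisfies $|f(y)|\le1/2$ at some point with $\|y\|\le Ce^{-L}$. Lemma A.2 with $m=1$ gives $\Phi(L)\ge\min\{s,1\}L-C$ for every $s<\nu$. Hence $\underline b\ge\min\{\nu,1\}$.

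For the converse, take $d'=d$ and
$$P=\sum_{j\ge1}(h_{j-1}^\alpha-h_j^\alpha)\,\delta_{z_j}.\tag{10}$$
If $h_{j+1}<\rho\le h_j$, then $P(B_\rho)\ge h_j^\alpha\ge\rho^\alpha$, so (2) holds with $c_0=1$. Lemma B.1 gives $\|f_j\|_P^2\le4h_j^\alpha$, and hence
$$\Phi(L)\le\log\|f_j\|_k\qquad\text{for }L\le L_j-C.\tag{11}$$
Combine this with (8), letting $s\to\infty$ afterwards if $\nu=\infty$.

- For $L_j=j!$, the levels $L=L_j-C$ give $\underline b\le\min\{\nu,1\}$.
- For $L_j=\theta^j$, applying (11) on each range $L_{j-1}-C<L\le L_j-C$ gives $\overline b\le\theta G_\nu(1/\theta)$. If the minimum in (3) is attained at $q<1$, choose $\theta=1/q$.

If the minimum is attained at $q=1$, then $\kappa=\nu<\infty$. In that case take the rotation-invariant distribution with $P(B_\rho)=\rho^\alpha$. The functions $\chi(e^Ly)$ are admissible at level $L$ and show that $\overline b\le\nu$.

To obtain densities for $\nu<\infty$, spread each atom $z_l$ in (10) uniformly over a ball around it that lies in $B_{h_l}$ and has radius at most $\|z_l\|/2$. All but finitely many $f_j$ vanish on this ball. Shrink it until $f_j^2\le h_j^\alpha$ there for the remaining $j\ge l$. Then (2) is preserved and $\|f_j\|_P^2\le5h_j^\alpha$, so (11) still holds. ∎

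*Proof of Corollary 3.2.* Take $d'=d-1$. Draw a radius $\varrho\in(0,1]$ with distribution function $\rho^\alpha$. If $h_j<\varrho\le h_{j-1}$, place the sample at $(z_j,\sqrt{\varrho^2-\|z_j\|^2})$. This point has norm $\varrho$, and its first $d-1$ coordinates have distribution (10). Thus (11) holds, and we conclude as above. If the minimum defining $\kappa(d-1,\nu)$ is attained at $q=1$, take the rotation-invariant distribution for $P_1$. ∎

## C Application to the Squared Exponential Kernel

After rescaling, $k(x,x')=e^{-(x-x')^2/2}$. By [17], $\mathcal H$ consists of the functions $f(y)=e^{-y^2/2}F(y)$, where $F(z)=\sum a_nz^n$ has real coefficients and
$$\|f\|_k^2=\|F\|^2:=\sum_nn!\,|a_n|^2=\frac1\pi\int_{\mathbb C}|F(z)|^2e^{-|z|^2}\,d^2z<\infty.$$

**Lemma C.1.** *For each $n$ there are $\epsilon_n,c_n>0$ with the following property. Suppose that $f(0)=1$ and $|f(y_i)|\le1/2$ at points $y_1,\dots,y_n\in[-1,1]$ with $|y_i|\le\epsilon_n|y_{i+1}|$. Then $\|f\|_k\ge c_n\prod_i|y_i|^{-1}$.*

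*Proof.* As $\epsilon_n\to0$, the Lagrange weights $\prod_{l\ne i}y_l/(y_l-y_i)$ tend to $1$ for $i=1$ and to $0$ otherwise. For small $\epsilon_n$, the interpolating polynomial therefore has modulus at most $3/4$ at $0$. The interpolation error there is at most $\sup|f^{(n)}|\prod_i|y_i|/n!\le C\|f\|_k\prod_i|y_i|$. ∎

**Lemma C.2.** *Let $P\in\mathcal P_\alpha$ have $\overline b<\infty$, and let $\Theta>\max\{1,\overline b-\underline b\}$. Then $P(B_{e^{-\Theta t}})\le\frac12P(B_{e^{-t}})$ for all large $t$.*

*Proof.* Suppose this fails along a sequence $t\to\infty$, and define $L$ by $e^{-\alpha L}=P(B_{e^{-t}})/8$. Condition (2) gives $L\le t+C$. Also $L\to\infty$, because an atom at $0$ would force $\overline b=\infty$.

Choose $f$ admissible at level $L$ with $\log\|f\|_k\le\Phi(L)+1=O(t)$. The ball $B_{e^{-\Theta t}}$ has mass at least $4e^{-\alpha L}$, so it contains a point where $|f|\le1/2$. Hence the radius $R$ defined by $\max_{|z|\le R}|F(z)-1|=1/3$ satisfies $R\le e^{-\Theta t}$ for large $t$.

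The Taylor coefficients of $F(Rz)$ are bounded by $1$, by Cauchy's estimate. They are also bounded by $\|F\|R^n/\sqrt{n!}$, and $\|F\|R^{n_0}\to0$ for some fixed $n_0$. Along a subsequence, $F(Rz)$ therefore converges locally uniformly to a polynomial. This polynomial equals $1$ at $0$ and is nonconstant by the choice of $R$. By Hurwitz's theorem, $F$ has a zero $\zeta$ with $|\zeta|\le CR$.

Put $\tilde F=F/(1-z/\zeta)$. For $|z|\ge2|\zeta|$,
$$|\tilde F(z)|\le\frac{2|\zeta|}{|z|}|F(z)|\le|F(z)|.$$
The maximum principle gives $|\tilde F|\le C$ on $|z|\le2|\zeta|$, and $|\tilde F|\le C|\zeta|\,\|F\|$ on $|z|\le1$. The integral form of the norm now yields $\|\tilde F\|\le C|\zeta|\,\|F\|$.

Thus $\tilde f(y)=e^{-y^2/2}\operatorname{Re}\tilde F(y)$ satisfies $\tilde f(0)=1$ and $\|\tilde f\|_k\le Ce^{-\Theta t}\|f\|_k$. Since $2|\zeta|\le e^{-t}$ for large $t$, it also satisfies
$$\|\tilde f\|_P^2\le\|f\|_P^2+CP(B_{e^{-t}})\le Ce^{-\alpha L}.$$
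Consequently $\Phi(L-C)\le\Phi(L)-\Theta t+C$. This implies $\Theta t\le(\overline b-\underline b+o(1))L$, which contradicts $L\le t+C$. ∎

*Proof of Theorem 3.3.* We begin with necessity. Theorem 3.2 gives $\underline b\ge1$. Suppose $\overline b<\infty$, and fix $n$ and $\Theta'>\Theta>\max\{1,\overline b-\underline b\}$. By Lemma C.2, the set $\{e^{-\Theta t}<|y|\le e^{-t}\}$ has mass at least $c_0e^{-\alpha t}/2$ for large $t$.

Take $t_i=(L-C_0)(\Theta')^{1-i}$ for $1\le i\le n$, where $c_0e^{\alpha C_0}=8$. Any $f$ admissible at level $L$ satisfies $|f(y_i)|\le1/2$ at some point $y_i$ of the set belonging to $t_i$. The ratios $|y_i/y_{i+1}|$ tend to zero as $L\to\infty$, so Lemma C.1 gives $\Phi(L)\ge\sum_it_i-C$.

Letting $L\to\infty$, then $n\to\infty$ and $\Theta'\downarrow\Theta$, we find $\underline b\ge\Theta/(\Theta-1)$. Since $\underline b$ is finite, this forces $\overline b-\underline b>1$. Letting $\Theta\downarrow\overline b-\underline b$ yields (4).

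For sufficiency, fix $a\ge1$ and use (10) with $\alpha/a$ in place of $\alpha$. This distribution belongs to $\mathcal P_\alpha$. Consider levels
$$L_{j-1}/a+C\le L\le L_j/a-C.$$
For $C$ large enough, $f_j$ is admissible at these levels. Conversely, for fixed $n$ and large $j$, each of the atoms $z_j,\dots,z_{j-n+1}$ has mass at least $4e^{-\alpha L}$, so Lemma C.1 applies to every admissible function. Since $n$ is arbitrary in both Lemma B.1 and Lemma C.1,
$$\Phi(L)=(1+o(1))\sum_{l\le j}L_l$$
on this range. Monotonicity of $\Phi$ covers the remaining levels. The choices $L_j=\theta^j$ and $L_j=j!$ therefore give, respectively,
$$(\underline b,\overline b)=\Big(\frac{a\theta}{\theta-1},\frac{a\theta^2}{\theta-1}\Big)\qquad\text{and}\qquad(\underline b,\overline b)=(a,\infty).$$
Every finite pair satisfying (4) has the first form, with $\theta=\overline b/\underline b$ and $a=\underline b(\theta-1)/\theta\ge1$. The remaining pair $(\infty,\infty)$ arises from $P=\delta_0$. ∎
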